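\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cs}{\mathscr{C}}
\newcommand{\On}{\mathscr{O}_n}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\begin{center}
{\large\bf Convergence and nonconvergence of a Jacobi-type algorithm for low rank orthogonal approximation of symmetric tensors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
In this paper, we study JLROA-G, the gradient based Jacobi-type algorithm of Li, Usevich and Comon for the rank-$p$ orthogonal approximation of symmetric tensors. For 3rd order tensors and $p=2$, their theorem uses two conditions on an accumulation point and still allows infinitely many accumulation points. We prove convergence of the whole sequence, for every $p$, under one condition. It holds, for instance, if the weights at an accumulation point are nonzero and none of its $p$ factors is a Z-eigenvector. A version for higher orders is included. For every 3rd order tensor and every starting point, we also prove that the absolute values of the weights converge, and that the approximating tensors converge unless two Z-eigenvectors share a positive eigenvalue. Explicit examples show that this exception occurs. In particular, in dimension $n\ge4$, the algorithm converges for all 3rd order tensors and all starting points if and only if $p=n$.

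\section{Introduction}

Approximating a symmetric tensor by a few rank-one terms with orthonormal factors is a basic step in independent component analysis \cite{Comon}. The problem always has a solution \cite{CS}, and it is usually attacked by polar decompositions \cite{CS,HY} or by Jacobi rotations. A Jacobi rotation maximizes the cost function over a whole circle. It can therefore be large when the gradient is small, which makes the convergence of the iterates a delicate question.

\textbf{Notation.}
Throughout, $\A$ is a real symmetric $n\times\cdots\times n$ tensor of order $d\ge3$, and $F(x)=\langle\A,x^{\otimes d}\rangle$ is the associated form. A unit vector $u$ is a \emph{Z-eigenvector} with \emph{Z-eigenvalue} $\lambda$ if $\nabla F(u)=d\lambda u$, in which case $\lambda=F(u)$. We write $\On$ for the orthogonal group, $e_1,\dots,e_n$ for the standard basis, and $\|\cdot\|$ for the Frobenius norm. For $Q=[q_1,\dots,q_n]\in\On$, the rotated tensor $\W=\A(Q)$ has entries $\W_{i_1\cdots i_d}=\langle\A,q_{i_1}\otimes\cdots\otimes q_{i_d}\rangle$. The letter $C$ stands for positive constants that do not depend on the iteration.

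\textbf{Problem statement.}
Fix $1\le p\le n$. For given orthonormal factors $q_1,\dots,q_p$, the best weights are $F(q_1),\dots,F(q_p)$. Put
\begin{equation}\label{eq-f}
\B(Q)=\sum_{i=1}^pF(q_i)\,q_i^{\otimes d},\qquad f(Q)=\sum_{i=1}^pF(q_i)^2 .
\end{equation}
Since $\|\A-\B(Q)\|^2=\|\A\|^2-f(Q)$, the best rank-$p$ orthogonal approximation is found by maximizing $f$ on $\On$. Li, Usevich and Comon \cite{LUC19} introduced the JLROA-G algorithm for this purpose. We ask whether its iterates $Q_k$ converge.

The pair selection rule of JLROA-G is due to Ishteva, Absil and Van Dooren \cite{IAV}, whose argument shows that all accumulation points are stationary. For $d=3$ and $p=n$, the iterates always converge \cite[Theorem 5.6]{LUC18}. For $p<n$, the closest earlier result is \cite[Theorem 4.2]{LUC19}, which concerns $d=3$ and $p=2$. It states that if an accumulation point $Q_*$ satisfies, with $\W=\A(Q_*)$,
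\begin{align}
\W_{112}^2+\W_{122}^2&\ne0,\label{eq-old1}\\
\W_{333}\W_{444}\cdots\W_{nnn}&\ne0,\label{eq-old2}
\end{align}
then $Q_k\to Q_*$ or the set of accumulation points is infinite. (The weights $\W_{111},\W_{222}$ should be understood to be nonzero there; see Remark \ref{rem-zero}.) The conditional convergence theorems in \cite{ULC,SLN} require subproblems given by quadratic forms, and this structure is lost in \eqref{eq-f} when $p<n$. Other results modify the rotations, by a proximal term \cite{LUC18,LUC19,SLN} or, for an $\ell_1$ cost function, by safeguarded subproblem solvers \cite{LCDU}. We leave the algorithm unchanged.

\textbf{Contribution.}
For 3rd order tensors we obtain the following results.
\begin{itemize}
\item We prove a convergence theorem for every $p$ (Theorem \ref{thm-main}), which also has a version for $d\ge4$. For $p=2$ and nonzero weights, it shows that \eqref{eq-old1} alone gives $Q_k\to Q_*$, with finite length and a rate. Thus \eqref{eq-old2} and the alternative of infinitely many accumulation points are both removed.
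\item With no assumption at all, we prove that the absolute values of the weights converge, and that a factor with nonzero limiting weight can oscillate only among Z-eigenvectors (Theorem \ref{thm-all}). This yields a criterion for the convergence of $\B(Q_k)$ that involves only $\A$.
\item We show that convergence can fail whenever $p<n$ and $(n,p)\ne(2,1),(3,1)$ (Theorem \ref{thm-fail}). In particular, \eqref{eq-old1} cannot be dropped. For $(n,p)=(3,2)$, the failure occurs on an open set of starting points, and also under the cyclic ordering.
\end{itemize}
The main new tool is Lemma \ref{lem-key}. It bounds a rotation angle by the gradients before and after the rotation, using a column that the rotation does not move.

\textbf{Organization.}
Section \ref{sec-geo} relates the gradient of $f$ to Z-eigenvectors. Section \ref{sec-alg} recalls the algorithm and examines its subproblems. The convergence theorems are proved in Section \ref{sec-conv}, and the counterexamples are constructed in Section \ref{sec-fail}.

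\section{Geometric properties}\label{sec-geo}

\subsection{Riemannian gradient}
Define $M=M(Q)\in\RR^{n\times n}$ by
\begin{equation}\label{eq-M}
M_{ji}=\tfrac1d F(q_i)\langle q_j,\nabla F(q_i)\rangle=\W_{i\cdots i}\W_{ji\cdots i}\quad(i\le p),\qquad M_{ji}=0\quad(i>p).
\end{equation}
The Euclidean gradient of $f$ is $2d\,QM$. Projecting it to the tangent space gives, as in \cite[Section 2.2]{LUC19},
\[
\grad f(Q)=d\,Q(M-M^{\sf T}).
\]
Hence $Q$ is stationary exactly when $M$ is symmetric. With $g(Q)=\|\grad f(Q)\|$, we have
\begin{equation}\label{eq-Mg}
|M_{ij}-M_{ji}|\le g(Q)\ \text{ for all }i,j,\qquad |M_{jl}|\le g(Q)\ \text{ for }j>p.
\end{equation}

\subsection{Coupled indices}
\begin{definition}
An index $i\le p$ is \emph{coupled} at $Q$ if $M_{il}(Q)\ne0$ for some $l\le p$ with $l\ne i$.
\end{definition}

\begin{lemma}\label{lem-coupled}
Let $Q$ be stationary and $i\le p$. Then $i$ is not coupled at $Q$ if and only if $F(q_i)=0$ or $q_i$ is a Z-eigenvector.
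\end{lemma}
\begin{proof}
The matrix $M$ is symmetric, so its last $n-p$ rows vanish. Thus $i$ is not coupled if and only if $M_{ji}=0$ for all $j\ne i$. By \eqref{eq-M}, this says that $F(q_i)\nabla F(q_i)$ is a multiple of $q_i$.
\end{proof}

\section{Jacobi low rank orthogonal approximation algorithm}\label{sec-alg}

\subsection{Algorithm description}
Following \cite{LUC19}, let $\Cs=\Cs_1\cup\Cs_2$, where
\[
\Cs_1=\{(i,j):1\le i<j\le p\},\qquad \Cs_2=\{(i,j):1\le i\le p<j\le n\}.
\]
Let $K_{ij}=e_je_i^{\sf T}-e_ie_j^{\sf T}$, and let $G^{(i,j,\theta)}=\exp(\theta K_{ij})$ be the Givens rotation. Right multiplication by it replaces $q_i$ and $q_j$ by $\cos\theta\,q_i+\sin\theta\,q_j$ and $-\sin\theta\,q_i+\cos\theta\,q_j$. Put $h_{ij}(\theta;Q)=f(QG^{(i,j,\theta)})$. Starting from $Q_0\in\On$, the JLROA algorithm repeats the following for $k=1,2,\dots$
\begin{enumerate}
\item Select a pair $(i_k,j_k)\in\Cs$, and let $h_k=h_{i_kj_k}(\,\cdot\,;Q_{k-1})$.
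\item Among the global maximizers of $h_k$, take one of smallest absolute value, $\theta_k$.
\item Put $Q_k=Q_{k-1}G^{(i_k,j_k,\theta_k)}$.
\end{enumerate}
In \emph{JLROA-C}, the pairs run cyclically through $\Cs$ in lexicographic order. In \emph{JLROA-G}, a number $0<\varepsilon\le2/n$ is fixed and the pair must satisfy
\begin{equation}\label{eq-rule}
|h_k'(0)|\ge\varepsilon\,g(Q_{k-1}).
\end{equation}
Since $h_{ij}'(0;Q)=2d(M_{ji}-M_{ij})$, we have
\begin{equation}\label{eq-hg}
\sum_{(i,j)\in\Cs}h_{ij}'(0;Q)^2=2g(Q)^2 .
\end{equation}
So the \emph{greedy rule}, which takes a pair with the largest $|h_{ij}'(0;Q_{k-1})|$, satisfies \eqref{eq-rule} for every allowed $\varepsilon$.

\subsection{Elementary rotations}
The function $h_{ij}$ has period $\pi/2$ for $(i,j)\in\Cs_1$ and period $\pi$ for $(i,j)\in\Cs_2$. Let $\Theta_{ij}=[-\pi/4,\pi/4]$ in the first case and $\Theta_{ij}=[-\pi/2,\pi/2]$ in the second. Then $\theta_k\in\Theta_{i_kj_k}$ and $\|Q_k-Q_{k-1}\|\le\sqrt2\,|\theta_k|$.

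\begin{definition}
A pair $(i,j)\in\Cs$ is \emph{tied} at $Q$ if $0$ is a global maximizer of $h_{ij}(\,\cdot\,;Q)$ and, in addition, either $h_{ij}''(0;Q)=0$ or $\Theta_{ij}$ contains a second global maximizer.
\end{definition}

\subsection{Subproblems for 3rd order tensors}
For $T(\theta)=\cos^3\theta+3b\cos\theta\sin^2\theta+c\sin^3\theta$ and $u=\tan(\theta/2)$, direct expansion gives
\begin{equation}\label{eq-quartic}
1-T(\theta)=\frac{2u^2P(u)}{(1+u^2)^3},\qquad P(u)=u^4+6bu^2-4cu+3-6b .
\end{equation}
Part (i) of the next lemma is from \cite{LUC18}. Part (ii) is close to \cite[Lemma 4.3]{LUC19} and to the description of the maxima of binary cubics in \cite{IH}. We include the short proofs.

\begin{lemma}\label{lem-cubic}
Let $d=3$.

{\rm(i)} If $(i_k,j_k)\in\Cs_1$, then $h_k(\theta_k)-h_k(0)\ge\frac12|h_k'(0)||\theta_k|$.

{\rm(ii)} If $(i,j)\in\Cs_2$ is tied at $Q$ and $\W=\A(Q)$, then the number
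\[
\Delta_{ij}(Q)=(\W_{iii}-2\W_{ijj})(\W_{iii}+\W_{ijj})^2-\W_{iii}\W_{jjj}^2
\]
is zero.
\end{lemma}
\begin{proof}
(i) The function $h_k$ is a trigonometric polynomial of degree at most $6$ with period $\pi/2$. So $h_k(\theta)=c_0+c_1\cos4(\theta-\theta_k)$ with $c_1\ge0$. Then $h_k(\theta_k)-h_k(0)=2c_1\sin^22\theta_k$ and $|h_k'(0)|=8c_1|\sin2\theta_k|\cos2\theta_k$. The claim follows from $\sin x\ge x\cos x$ on $[0,\pi/2]$.

(ii) Up to an additive constant, $h_{ij}=T^2$ with $T(\theta)=F(\cos\theta\,q_i+\sin\theta\,q_j)$. If $\W_{iii}=0$, then $T\equiv0$ and $\Delta_{ij}=0$. Otherwise $\W_{iij}=0$, and by homogeneity we may assume $\W_{iii}=1$. Then $T$ is as in \eqref{eq-quartic} with $b=\W_{ijj}$ and $c=\W_{jjj}$, and $P\ge0$ on $\RR$.

If $h_{ij}''(0;Q)=0$, then $P(0)=0$. If there is a second maximizer, then $T(\theta+\pi)=-T(\theta)$ shows that $T(\theta)=1$ for some $0<|\theta|<\pi$. In both cases $P$ has a real root $u$, which must be multiple. From $P'(u)=0$ we get $c=u^3+3bu$, and then $0=P(u)=3(1+u^2)(1-u^2-2b)$. Hence $u^2=1-2b$ and $c=u(1+b)$, so $c^2=(1-2b)(1+b)^2$.
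\end{proof}

\section{Convergence of JLROA-G algorithm}\label{sec-conv}

\subsection{Main results}
In this section, $Q_k=[q_1^{(k)},\dots,q_n^{(k)}]$ is any sequence produced by JLROA-G, with any $1\le p\le n$ and any $Q_0$. We state two theorems here, and prove them in Sections \ref{sec-proof1} and \ref{sec-proof2}.

\begin{theorem}\label{thm-main}
Let $Q_*$ be an accumulation point such that
\begin{equation}\label{eq-cond}
i\text{ is coupled at }Q_*\text{ whenever a pair }(i,j)\in\Cs_2\text{ is tied at }Q_*.
\end{equation}
If $d\ge4$, assume also that no pair in $\Cs_1$ is tied at $Q_*$. Then $Q_*$ is stationary,
\[
\sum_k\|Q_k-Q_{k-1}\|<\infty,\qquad\text{and}\qquad\|Q_k-Q_*\|=O(k^{-\gamma})\ \text{ for some }\gamma>0 .
\]
In particular, for $d=3$ and $\W=\A(Q_*)$, these conclusions hold if each $i\le p$ satisfies at least one of the following:

{\rm(a)} $\W_{iii}\W_{iil}\ne0$ for some $l\le p$ with $l\ne i$;

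{\rm(b)} $\Delta_{ij}(Q_*)\ne0$ for all $j>p$.
\end{theorem}

\begin{remark}
Let $d=3$. If $p=2$, stationarity gives $\W_{111}\W_{112}=\W_{122}\W_{222}$. For nonzero weights, \eqref{eq-old1} is therefore equivalent to (a) for both indices, and \eqref{eq-old2} is not needed. If $p=n$, then \eqref{eq-cond} is vacuous, and we recover the convergence proved in \cite{LUC18}. Note that (a) allows degenerate and non-isolated stationary points.
\end{remark}

\begin{theorem}\label{thm-all}
Let $d=3$, and let $\A$ be arbitrary.

{\rm(i)} The matrices $M(Q_k)$ converge. In particular, $\lambda_i=\lim_k|F(q_i^{(k)})|$ exists for each $i\le p$.

{\rm(ii)} Let $i\le p$ and $\lambda_i>0$. If $q_i^{(k)}$ does not converge, then it has two linearly independent accumulation points, and all its accumulation points are Z-eigenvectors with Z-eigenvalue $\pm\lambda_i$.

{\rm(iii)} If no two distinct Z-eigenvectors of $\A$ have the same positive Z-eigenvalue, then $\B(Q_k)$ converges to $\B(Q_*)$ for a stationary point $Q_*$.
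\end{theorem}

\subsection{Some lemmas}
The values $f(Q_k)$ increase to a limit $f_\infty$. Put $r_k=f_\infty-f(Q_k)$ and $g_k=g(Q_k)$. We use the \L{}ojasiewicz gradient inequality on an analytic submanifold; see \cite[Section 2]{SU}. It says that every $\bar Q\in\On$ has a neighborhood in $\On$ on which
\begin{equation}\label{eq-loj}
|f(Q)-f(\bar Q)|^{1-\zeta}\le C\,g(Q)
\end{equation}
for some $C>0$ and $\zeta\in(0,1/2]$. The first lemma applies the telescoping argument of \cite{AMA,SU} to the gradients.

\begin{lemma}\label{lem-sum}
There is $\zeta\in(0,1/2)$ such that, with $\delta_k=r_{k-1}^\zeta-r_k^\zeta$, the following hold for all large $k$.

{\rm(i)} $g_{k-1}\le C\delta_k$.

{\rm(ii)} If $d=3$ and $(i_k,j_k)\in\Cs_1$, then $|\theta_k|\le C\delta_k$.

{\rm(iii)} $r_k\le Ck^{-1/(1-2\zeta)}$.

\noindent In particular, $\sum_kg_k<\infty$, and every accumulation point is stationary.
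\end{lemma}
\begin{proof}
Let $\Gamma>0$ bound $|h_{ij}''(\theta;Q)|$ for all pairs, $\theta$ and $Q$. Comparing $\theta_k$ with the angle $h_k'(0)/\Gamma$ and using \eqref{eq-rule}, we get
\begin{equation}\label{eq-ascent}
r_{k-1}-r_k\ge\frac{h_k'(0)^2}{2\Gamma}\ge\frac{\varepsilon^2}{2\Gamma}\,g_{k-1}^2 .
\end{equation}
If some $r_k$ vanishes, then all later gradients and angles vanish, and there is nothing to prove. Assume that all $r_k$ are positive. Cover the compact set $\{f=f_\infty\}$ by finitely many neighborhoods as in \eqref{eq-loj}, and take $\zeta>0$ smaller than all their exponents. For large $k$, we then have $0<r_{k-1}^{1-\zeta}\le Cg_{k-1}$. By concavity of $t^\zeta$,
\[
\frac{r_{k-1}-r_k}{g_{k-1}}\le C\,r_{k-1}^{\zeta-1}(r_{k-1}-r_k)\le\frac C\zeta\,\delta_k .
\]
The left side is at least $\varepsilon^2g_{k-1}/(2\Gamma)$ by \eqref{eq-ascent}, which gives (i). In the situation of (ii), it is at least $\varepsilon|\theta_k|/2$ by Lemma \ref{lem-cubic}(i) and \eqref{eq-rule}. Finally, convexity of $t^{2\zeta-1}$ and \eqref{eq-ascent} give
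\[
r_k^{2\zeta-1}-r_{k-1}^{2\zeta-1}\ge(1-2\zeta)\,r_{k-1}^{2\zeta-2}(r_{k-1}-r_k)\ge1/C,
\]
and summation gives (iii).
\end{proof}

For pairs in $\Cs_2$, no estimate like Lemma \ref{lem-cubic}(i) is available, because $h_k$ may have two distant peaks of almost equal height. The next lemma takes its place.

\begin{lemma}\label{lem-key}
Let $(i_k,j_k)=(i,j)\in\Cs_2$, and let $l\le p$ with $l\ne i$. Then
\begin{align}
|\theta_k|\,|M_{il}(Q_{k-1})|&\le2(g_{k-1}+g_k),\label{eq-key1}\\
|M_{il}(Q_k)-M_{il}(Q_{k-1})|&\le2(g_{k-1}+g_k).\label{eq-key2}
\end{align}
\end{lemma}
\begin{proof}
Write $M=M(Q_{k-1})$, $M'=M(Q_k)$ and $\theta=\theta_k$. The rotation does not move $q_l$, so \eqref{eq-M} gives
\[
M'_{jl}=-\sin\theta\,M_{il}+\cos\theta\,M_{jl},\qquad M'_{il}=\cos\theta\,M_{il}+\sin\theta\,M_{jl}.
\]
Since $j>p$, we have $|M_{jl}|\le g_{k-1}$ and $|M'_{jl}|\le g_k$ by \eqref{eq-Mg}. The first identity therefore yields $|\sin\theta||M_{il}|\le g_{k-1}+g_k$. As $|\theta|\le\pi/2$, we have $|\theta|\le2|\sin\theta|$, and \eqref{eq-key1} follows. We also have $1-\cos\theta\le|\sin\theta|$, so the second identity yields $|M'_{il}-M_{il}|\le|\sin\theta||M_{il}|+g_{k-1}$. This gives \eqref{eq-key2}.
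\end{proof}

Pairs that are not tied are handled by a nondegeneracy argument, similar in spirit to \cite[Section 7]{ULC}.

\begin{lemma}\label{lem-untied}
Suppose that $(i,j)$ is not tied at an accumulation point $Q_*$. Then $|\theta_k|\le Cg_{k-1}$ whenever $(i_k,j_k)=(i,j)$ and $Q_{k-1}$ is close enough to $Q_*$.
\end{lemma}
\begin{proof}
Note that $f(Q_*)=f_\infty$. If $0$ is not a global maximizer of $h_{ij}(\,\cdot\,;Q_*)$, then $\max_\theta h_{ij}(\theta;Q)>f_\infty$ for $Q$ near $Q_*$. So the pair is never selected there.

Otherwise, $0$ is the only global maximizer in $\Theta_{ij}$, and $h_{ij}''(0;Q_*)<0$. By continuity and compactness, there are $c,\eta>0$ such that, for $Q$ near $Q_*$, we have $h_{ij}''(\,\cdot\,;Q)\le-c$ on $[-\eta,\eta]$, and all global maximizers in $\Theta_{ij}$ lie in $[-\eta,\eta]$. Since $h_k'(\theta_k)=0$, it follows from \eqref{eq-hg} that $c|\theta_k|\le|h_k'(0)|\le\sqrt2\,g_{k-1}$.
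\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}\label{sec-proof1}
\textbf{Step 1.} We show that there is $\eta>0$ such that, for all large $k$,
\begin{equation}\label{eq-step}
\|Q_{k-1}-Q_*\|<\eta\quad\Longrightarrow\quad\|Q_k-Q_{k-1}\|\le C(\delta_k+\delta_{k+1}).
\end{equation}
It suffices to treat each of the finitely many values $(i,j)$ of $(i_k,j_k)$. If $(i,j)$ is not tied at $Q_*$, use Lemmas \ref{lem-untied} and \ref{lem-sum}(i). If it is tied and lies in $\Cs_1$, then $d=3$, and Lemma \ref{lem-sum}(ii) applies. If it is tied and lies in $\Cs_2$, then by \eqref{eq-cond} there is $l\le p$, $l\ne i$, such that $|M_{il}|$ is bounded away from zero near $Q_*$. In this case, use \eqref{eq-key1} and Lemma \ref{lem-sum}(i) at the indices $k$ and $k+1$. The latter lemma does not require $Q_k$ to be near $Q_*$.

\textbf{Step 2.} Since $Q_*$ is an accumulation point and $r_k\to0$, we can choose a large $k_0$ with $\|Q_{k_0}-Q_*\|+2Cr_{k_0}^\zeta<\eta$. Note that $\sum_{k>m}(\delta_k+\delta_{k+1})\le2r_m^\zeta$ for all $m$. By \eqref{eq-step} and induction, $\|Q_k-Q_*\|<\eta$ for all $k\ge k_0$. Therefore
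\[
\sum_{k>m}\|Q_k-Q_{k-1}\|\le2Cr_m^\zeta\qquad(m\ge k_0).
\]
So the sequence has finite length and converges to $Q_*$. Lemma \ref{lem-sum} gives stationarity, and the rate with $\gamma=\zeta/(1-2\zeta)$.

\textbf{Step 3.} Let $d=3$. Every accumulation point is stationary, so $M(Q_*)$ is symmetric, and (a) says that $i$ is coupled. By Lemma \ref{lem-cubic}(ii), (b) implies that no pair $(i,j)\in\Cs_2$ is tied. Hence \eqref{eq-cond} holds if each $i$ satisfies (a) or (b). \qed

\subsection{Proof of Theorem \ref{thm-all}}\label{sec-proof2}
(i) By \eqref{eq-Mg}, the entries of $M(Q_k)$ outside the leading $p\times p$ block tend to zero. We show that the increments of this block are absolutely summable. For the steps in $\Cs_1$, this follows from Lemma \ref{lem-sum}(ii), since $M$ is Lipschitz on $\On$. A step with $(i,j)\in\Cs_2$ changes only row $i$ and column $i$ of the block. It changes $M_{ii}=F(q_i)^2$ by $r_{k-1}-r_k$. For $l\ne i$, it changes each of $M_{il}$ and $M_{li}$ by at most $3(g_{k-1}+g_k)$, by \eqref{eq-key2} and \eqref{eq-Mg}. All these bounds are summable, so $M(Q_k)$ has a limit $M^\infty$.

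(ii) Suppose that $M^\infty_{il}\ne0$ for some $l\le p$, $l\ne i$. The column $q_i$ is moved only by pairs in $\Cs_1$ and by pairs $(i,j)\in\Cs_2$. Their angles are absolutely summable by Lemma \ref{lem-sum} and \eqref{eq-key1}. Then $q_i^{(k)}$ converges, contrary to the assumption.

Hence $i$ is not coupled at any accumulation point of $Q_k$. By Lemma \ref{lem-coupled}, every accumulation point $u$ of $q_i^{(k)}$ is a Z-eigenvector, with $F(u)=\pm\lambda_i$. Since $|\theta_k|\le\pi/2$, we have $\langle q_i^{(k)},q_i^{(k-1)}\rangle\ge0$. So the sequence would converge if all its accumulation points were in $\{u,-u\}$.

(iii) The form $F$ is odd. After changes of sign, two independent accumulation points as in (ii) would be distinct Z-eigenvectors with Z-eigenvalue $\lambda_i>0$. So $q_i^{(k)}$ converges whenever $\lambda_i>0$, while the terms of $\B(Q_k)$ with $\lambda_i=0$ tend to zero. Thus $\B(Q_k)$ converges, and its limit is $\B(Q_*)$ for any accumulation point $Q_*$. \qed

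\section{Nonconvergence of JLROA-G algorithm}\label{sec-fail}

\subsection{Main result}
In this section, $d=3$. We prove that the exception in Theorem \ref{thm-all} does occur, so that \eqref{eq-cond} cannot be omitted from Theorem \ref{thm-main}.

\begin{theorem}\label{thm-fail}
{\rm(i)} Let $1\le p<n$ and $(n,p)\ne(2,1),(3,1)$. There are a 3rd order symmetric tensor and a starting point such that, in JLROA-G with the greedy rule, $Q_k$ has finitely many accumulation points and $\B(Q_k)$ has exactly two.

{\rm(ii)} For $(n,p)=(3,2)$ and
\begin{equation}\label{eq-ex1}
F(x)=2x_1^3+x_2^3+x_3^3+3\kappa x_1x_2x_3,\qquad0<\kappa<1,
\end{equation}
this happens for a nonempty open set of starting points. The accumulation points satisfy \eqref{eq-old2}, and they are global maximizers of $f$ if $\kappa$ is small. The same statements hold for JLROA-C.
\end{theorem}

\begin{remark}
(i) By Theorems \ref{thm-main} and \ref{thm-fail}, for $n\ge4$, JLROA-G converges for all 3rd order tensors and all starting points if and only if $p=n$. For $(n,p)=(2,1)$, it stops after one step. The only format in which we do not decide unconditional convergence is $(n,p)=(3,1)$.

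(ii) Exact coordinate searches are known to fail for some specially built non-analytic functions \cite{Powell,BP}. Here the cost function is a polynomial, and the gradient norms are summable.
\end{remark}

\subsection{A quadratic model}
Fix a pair $(i_0,j_0)\in\Cs_2$ and an angle $\phi\in(0,\pi/2]$, and put $J=G^{(i_0,j_0,\phi)}$. Suppose that the identity $I$ and $J$ are stationary points with the same value $f_*$. For skew-symmetric $\Omega$ and $\sigma\in\{0,1\}$, write
\[
f(\exp(\Omega)J^\sigma)=f_*-E_\sigma(\Omega)+O(\|\Omega\|^3),
\]
where $E_\sigma$ is a quadratic form. We call $(\sigma,\Omega)$ a \emph{state}. Let $K_{ij}^\sigma=J^\sigma K_{ij}J^{-\sigma}$. The \emph{slope} of a pair $(i,j)$ at this state is the derivative of $E_\sigma$ at $\Omega$ in the direction $K^\sigma_{ij}$. A \emph{model step} from $(\sigma,\Omega)$ is one of the following two moves, and is defined only under the stated requirements.

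\paragraph{Case 1:} $(i,j)\ne(i_0,j_0)$. We require that $0$ is the only global maximizer of $h_{ij}(\,\cdot\,;J^\sigma)$ in $\Theta_{ij}$, and that it is nondegenerate. The step keeps $\sigma$, and replaces $\Omega$ by the minimizer of $E_\sigma$ on the line $\Omega+\RR K^\sigma_{ij}$.

\paragraph{Case 2:} $(i,j)=(i_0,j_0)$. We require that the global maximizers of $h_{ij}(\,\cdot\,;I)$ are exactly $0$ and $\phi$ modulo $\pi$, and that both are nondegenerate. We also require that the minima of $E_0$ and $E_1$ on the line $\Omega+\RR K_{ij}$ are different. The step moves to the state $(\sigma',\Omega')$ at which the smaller minimum is attained.

\medskip
A model step is \emph{greedy} if the absolute slope of its pair is strictly larger than that of every other pair. Once the pair, $\sigma$ and $\sigma'$ are fixed, the step acts linearly on $\Omega$.

\begin{lemma}\label{lem-model}
Suppose that $N$ model steps lead from $(0,V)$ to $(0,\rho V)$, where $V\ne0$ and $0<\rho<1$. Extend their pairs and their indices $\sigma_k$ periodically. Then there is a starting point from which JLROA, with these pairs, produces
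\[
Q_k=\exp(\Omega_k)J^{\sigma_k}D_k,\qquad\Omega_k\to0,
\]
where the $D_k$ are diagonal sign matrices, and $D_k=I$ if $\phi<\pi/2$. If the model steps are greedy, then each pair is the unique choice of the greedy rule. If the product $L$ of the $N$ linear maps has rank one, then there is a nonempty open set of such starting points.
\end{lemma}
\begin{proof}
Changing signs of columns replaces each $h_{ij}(\theta)$ by $h_{ij}(\pm\theta)$, and adding $\pi$ to an angle changes the signs of two columns. We may therefore ignore signs and take the angles modulo $\pi$. If $\phi<\pi/2$, the angles used below are already the ones of smallest absolute value, so no signs appear.

\textbf{Step 1.} Consider a model step with pair $(i,j)$ and initial index $\sigma$. Let $\sigma'=\sigma$ in Case 1, and let $\sigma'$ be either index in Case 2. For $\theta=(\sigma'-\sigma)\phi+\vartheta$, we have
\[
\exp(\Omega)J^\sigma G^{(i,j,\theta)}=\exp(\Omega)\exp(\vartheta K_{ij}^{\sigma'})J^{\sigma'}=\exp(\Omega')J^{\sigma'},
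\]
where $\Omega'=\Omega+\vartheta K_{ij}^{\sigma'}+O(\|\Omega\|^2+\vartheta^2)$. The value of $f$ there is $f_*-E_{\sigma'}(\Omega+\vartheta K^{\sigma'}_{ij})$, up to terms of order three.

By nondegeneracy and the implicit function theorem, for small $\Omega$ there is a unique local maximizer $\vartheta(\Omega)$ near $0$, and it is analytic in $\Omega$. The resulting map $\Omega\mapsto\Omega'$ fixes $0$. Its derivative at $0$ is the linear map that minimizes $E_{\sigma'}$ along the line. The local maximum equals $f_*$ minus this minimum, up to $O(\|\Omega\|^3)$. By compactness and the requirements in Cases 1 and 2, every global maximizer is, modulo the period, among these one or two local maximizers. Also, for every pair, $h_{ij}'(0;\exp(\Omega)J^\sigma)$ equals minus the slope, up to $O(\|\Omega\|^2)$.

Let $\Phi$ be the composition of the $N$ analytic maps that correspond to the given model steps. Then $\Phi=L+R$, where $LV=\rho V$, $R(0)=0$, and the derivative of $R$ is $O(\|\Omega\|)$. All comparisons in the model are strict inequalities between homogeneous functions. Hence there are $\eta,\tau_0>0$ with the following property. For every $\Omega$ in the open set
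\[
\mathscr K=\{\tau(V+Z):0<\tau<\tau_0,\ \|Z\|<\eta\}
\]
of skew-symmetric matrices, the algorithm started at $\exp(\Omega)$ makes the same $N$ choices as the model and arrives at $\exp(\Phi(\Omega))$. It remains to find an orbit of $\Phi$ that stays in $\mathscr K$ and tends to $0$.

\textbf{Step 2.} Suppose that $L$ has rank one, say $LZ=\ell(Z)V$ with $\ell(V)=\rho$. Decrease $\eta$ so that $\rho/2\le\ell(V+Z)\le(1+\rho)/2$ for $\|Z\|<\eta$. Then
\[
\Phi(\tau(V+Z))=\tau\,\ell(V+Z)\,(V+O(\tau)).
\]
If $\tau_0$ is small, then $\Phi(\mathscr K)\subset\mathscr K$, and every orbit in $\mathscr K$ tends to $0$.

\textbf{Step 3.} For general $L$, we use the classical Lyapunov--Perron method. Choose $\beta\in(\rho^2,\rho)$ that is not the modulus of an eigenvalue of $L$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $L$ for the eigenvalues of modulus below and above $\beta$. The sequence $\tau(\rho^mV+Z_m)$, $m\ge0$, is an orbit of $\Phi$ if
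\[
Z_{m+1}-LZ_m=Y_m,\qquad\text{where }Y_m=\tau^{-1}R\big(\tau(\rho^mV+Z_m)\big).
\]
This holds as soon as
\begin{equation}\label{eq-perron}
Z_m=\sum_{0\le l<m}L^{m-1-l}\Pi_-Y_l-\sum_{l\ge m}L^{m-1-l}\Pi_+Y_l,
\end{equation}
where negative powers are taken on the range of $\Pi_+$.

Use the norm $\|Z\|_\beta=\sup_m\beta^{-m}\|Z_m\|$ on sequences. The right side of \eqref{eq-perron} is a bounded linear function of $Y$. Since $\rho^2<\beta<\rho$, the map $Z\mapsto Y$ has size $O(\tau)$ and Lipschitz constant $O(\tau)$ on the unit ball. For small $\tau$, the contraction principle gives a solution with $\|Z\|_\beta=O(\tau)$. The corresponding orbit is $\tau\rho^m(V+O(\tau))$, uniformly in $m$. It lies in $\mathscr K$ and tends to $0$.
\end{proof}

\subsection{Two examples}
In each example there is a linear involution $\iota$ with $E_1=E_0\circ\iota$, which maps the lines $\RR K_{ij}^1$ onto the lines $\RR K_{ij}$, possibly in a different order. We record a state $(1,\Omega)$ by the coordinates of $\iota\Omega$. The same formulas then serve for both values of $\sigma$.

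\begin{example}\label{ex-1}
Let $(n,p)=(3,2)$, let $F$ be as in \eqref{eq-ex1}, and let $J=G^{(2,3,\pi/2)}=[e_1,e_3,-e_2]$. At $I$ and at $J$, we have
\begin{gather*}
h_{12}=5(\cos^6\theta+\sin^6\theta),\qquad h_{13}=1+(2\cos^3\theta\pm\sin^3\theta)^2,\\
h_{23}=4+(\cos^3\theta\pm\sin^3\theta)^2 .
\end{gather*}
Since $|\cos^3\theta|\le\cos^2\theta$ and $|\sin^3\theta|\le\sin^2\theta$, the global maximizers are those required in Cases 1 and 2. The second derivatives at them are $-30$, $-24$ and $-6$, respectively.

Write $\Omega=sK_{12}+tK_{13}+aK_{23}$. Up to terms of order three, the values of $F$ at the three columns of $\exp(\Omega)$ are
\[
2-3(s^2+t^2)+3\kappa st,\quad1-\tfrac32(s^2+a^2)-3\kappa sa,\quad1-\tfrac32(t^2+a^2)+3\kappa ta .
\]
So $I$ and $J$ are stationary, $f_*=5$, and
\[
E_0=3(5s^2+4t^2+a^2-4\kappa st+2\kappa sa),\qquad\iota(s,t,a)=(t,s,-a).
\]
Here $\iota K^1_{ij}=\pm K_{ij}$ for each pair. The pairs $(1,2),(1,3),(2,3)$ change $s,t,a$, respectively, and their slopes divided by $6$ are
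\[
(5s-2\kappa t+\kappa a,\ \ 4t-2\kappa s,\ \ a+\kappa s).
\]
Moreover, $\min_aE_0-\min_aE_1=3(1-\kappa^2)(s^2-t^2)$. So the pair $(2,3)$ switches $\sigma$ when $|t|<|s|$.

With $\mu=2\kappa^2/5$ and $\nu=\kappa\mu/2$, we get the following greedy model steps.
\begin{center}
\begin{tabular}{cccc}
\toprule
$\sigma$&$(s,t,a)$&slopes divided by $6$&next pair\\
\midrule
$0$&$(1,\ \kappa/2,\ -\kappa)$&$(5-2\kappa^2,\ 0,\ 0)$&$(1,2)$\\
$0$&$(\mu,\ \kappa/2,\ -\kappa)$&$(1-\mu)(0,\ 2\kappa,\ -\kappa)$&$(1,3)$\\
$0$&$(\mu,\ \nu,\ -\kappa)$&$(1-\mu)(\kappa^2,\ 0,\ -\kappa)$&$(2,3)$\\
$1$&$\nu(1,\ 2/\kappa,\ -\kappa)$&$\nu(1-\kappa^2,\ 8/\kappa-2\kappa,\ 0)$&$(1,3)$\\
$1$&$\nu(1,\ \kappa/2,\ -\kappa)$&&\\
\bottomrule
\end{tabular}
\end{center}
Four more steps return to $\sigma=0$. So Lemma \ref{lem-model} applies with $N=8$ and $\rho=\nu^2$. The last two steps force $a=-\kappa s$ and $t=\kappa s/2$ for any input, so $L$ has rank one.

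For JLROA-C, start from $\sigma=0$ and $(s,t,a)=(1,2/\kappa,-\kappa)$. The pair $(1,2)$ sets $s=(4+\kappa^2)/5$, and the pair $(1,3)$ sets $t=\kappa s/2$. The pair $(2,3)$ then switches $\sigma$, and the new state is recorded as $\nu'(1,2/\kappa,-\kappa)$, where $\nu'=\kappa(4+\kappa^2)/10<1$. So Lemma \ref{lem-model} applies with $N=6$ and $\rho=(\nu')^2$. The last two steps force $s=\kappa t/2$ and $a=-\kappa s$, so $L$ again has rank one.
\end{example}

\begin{example}\label{ex-2}
Let $(n,p)=(4,1)$ and $J=G^{(1,2,\phi)}$ with $\tan(\phi/2)=1/2$. Put $y=Je_1=\frac35e_1+\frac45e_2$. The coordinates of $x_1e_1+x_2e_2$ in the basis $e_1,y$ are $\xi_1=x_1-\frac34x_2$ and $\xi_2=\frac54x_2$. With $\psi(u,v)=(16u^2-uv+13v^2)/12$, define
\begin{align*}
F(x)={}&\xi_1^3+\xi_2^3+\tfrac15\xi_1\xi_2(9\xi_1+9\xi_2+x_3+x_4)\\
&+\xi_1\psi(x_3,x_4)+\xi_2\psi(x_4,x_3)+\tfrac14(x_3^3+x_4^3).
\end{align*}
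This form is invariant under the orthogonal involution $S$ that exchanges $e_1$ with $y$ and $e_3$ with $e_4$. So we may take $\iota\Omega=S\Omega S$, which maps $K^1_{12},K^1_{13},K^1_{14}$ to $-K_{12},K_{14},K_{13}$.

The restrictions of $F$ to the planes spanned by $e_1,e_2$ and by $e_1,e_3$ are
\[
x_1^3+\tfrac98x_1x_2^2+\tfrac{11}{16}x_2^3\qquad\text{and}\qquad x_1^3+\tfrac43x_1x_3^2+\tfrac14x_3^3 .
\]
The corresponding polynomials $P$ in \eqref{eq-quartic} are
\[
(u-\tfrac12)^2(u^2+u+3)\qquad\text{and}\qquad u^4+\tfrac83u^2-u+\tfrac13>0 .
\]
Hence the requirements on maximizers hold for the pair $(1,2)$, for the pair $(1,3)$ at $I$, and, by symmetry, for the pair $(1,4)$ at $J$. No other steps will be used.

We take $\Omega$ with $e_4^{\sf T}\Omega e_3=0$, a property that the model steps preserve. As coordinates we use $a=e_2^{\sf T}\Omega e_1$, and $s_l=e_l^{\sf T}\Omega e_1$, $t_l=e_l^{\sf T}\Omega y$ for $l=3,4$. Up to terms of order three,
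\[
F(\exp(\Omega)e_1)=1-\tfrac32(a^2+s_3^2+s_4^2)+\tfrac98a^2+\tfrac14a(s_3+s_4)+\psi(s_3,s_4).
\]
So $I$ and $J$ are stationary and $f_*=1$. With $w=3a-s_3-s_4$, we get
\[
12E_0=w^2+3s_3^2+9s_4^2,\qquad\iota(a;s_3,s_4;t_3,t_4)=(-a;t_4,t_3;s_4,s_3).
\]
The slopes of $(1,2),(1,3),(1,4)$, multiplied by $6$, are $(3w,\ 3s_3-w,\ 9s_4-w)$. The pair $(1,2)$ changes only $a$, and the pair $(1,3)$ changes $(s_3,t_3)$ by a multiple of $(1,3/5)$. We get the following greedy model steps.
\begin{center}
\begin{tabular}{cccc}
\toprule
$\sigma$&$(3a;s_3,s_4;t_3,t_4)$&slopes multiplied by $6$&next pair\\
\midrule
$0$&$(26;\ 20,6;\ 12,10)$&$(0,\ 60,\ 54)$&$(1,3)$\\
$0$&$(26;\ 5,6;\ 3,10)$&$(45,\ 0,\ 39)$&$(1,2)$\\
$1$&$(13;\ 10,3;\ 6,5)$&&\\
\bottomrule
\end{tabular}
\end{center}
The second step switches $\sigma$ because
\[
12\min_aE_0=3\cdot5^2+9\cdot6^2=399>381=3\cdot10^2+9\cdot3^2=12\min_aE_1 .
\]
The last row of coordinates is half of the first. By symmetry, the pairs $(1,4)$ and $(1,2)$ come next and return to $\sigma=0$. So Lemma \ref{lem-model} applies with $N=4$ and $\rho=1/4$. Since $\phi<\pi/2$, the accumulation points of the resulting sequence $Q_k$ are exactly $I$ and $J$.
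\end{example}

\subsection{Proof of Theorem \ref{thm-fail}}
We begin with (ii). By Example \ref{ex-1} and Lemma \ref{lem-model}, each of the two orderings has a nonempty open set of starting points for which the accumulation points are $I$ and $J$, up to signs of columns. They have $\W_{333}=\pm1$. The accumulation points of $\B(Q_k)$ are $2e_1^{\otimes3}+e_2^{\otimes3}$ and $2e_1^{\otimes3}+e_3^{\otimes3}$.

It remains to check global maximality. For $\kappa=0$ and a unit vector $x$, the Cauchy--Schwarz inequality gives
\[
F(x)^2\le4x_1^4+x_2^4+x_3^4\le1+3x_1^2,
\]
and the second inequality is strict unless $x$ is a signed coordinate vector. So $f\le5$, with equality only at the matrices obtained from $I$ or $J$ by changing signs of columns and possibly exchanging the first two columns. These maximizers are nondegenerate, because $E_0$ and $E_1$ are positive definite. They remain stationary, with value $5$, for every $\kappa$. For small $\kappa$, the implicit function theorem shows that they are the only stationary points in a fixed neighborhood of this finite set. By compactness, that neighborhood contains all global maximizers. This proves (ii).

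For (i) with $2\le p<n$, let $F_\kappa$ be the form \eqref{eq-ex1}, and take
\[
F(x)=\sum_{l\le p-2}x_l^3+F_\kappa(x_{p-1},x_p,x_{p+1}).
\]
At a block diagonal point $Q=\Diag(I_{p-2},Q',I_{n-p-1})$, we have $M(Q)=\Diag(I_{p-2},M',0)$, where $M'$ is the matrix \eqref{eq-M} for $F_\kappa$ and rank $2$ at $Q'$. So $h_{ij}'(0;Q)=0$ for all pairs not contained in the middle block. The greedy rule therefore reproduces the sequence of Example \ref{ex-1} in that block. For $p=1$ and $n\ge4$, regard the form of Example \ref{ex-2} as a form in $n$ variables and argue in the same way. \qed

\begin{remark}\label{rem-zero}
Conditions \eqref{eq-old1} and \eqref{eq-old2} are not sufficient if a weight vanishes. Let $F$ and $Q_k$ be as in Example \ref{ex-2}, and take $(n,p)=(5,2)$ with the form $F(x_1,\dots,x_4)+3x_1x_5^2$. At the points $[q_1^{(k)},e_5,q_2^{(k)},q_3^{(k)},q_4^{(k)}]$, the second row and the second column of $M$ vanish. So these points are the iterates of JLROA-G with the greedy rule, and they have exactly two accumulation points. One of them is $[e_1,e_5,e_2,e_3,e_4]$, where
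\[
\W_{122}=1,\qquad\W_{333}\W_{444}\W_{555}=\tfrac{11}{256},\qquad\W_{222}=0 .
\]
This is why \cite[Theorem 4.2]{LUC19} has to be read with nonzero weights. Its proof uses $\W_{223}=0$ at the accumulation points, and stationarity gives this only when $\W_{222}\ne0$.
\end{remark}

\end{document}
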